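# Matrix Azuma and Chernoff Bounds with Sharp Constants for Markov Chains in a Moving Frame

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song [Son26] recently proved a matrix Hoeffding bound for Markov chains with $L^2$ contraction $\lambda$, with the optimal variance coefficient $\alpha(\lambda)=(1+\lambda)/(1-\lambda)$. For independent samples, Hoeffding's bound still holds when the summands are chosen adaptively. We ask what happens for Markov chains when each summand is conjugated by a product of unitaries selected by the earlier states. This model includes permutation branching programs and random product formulas. For $n$ centered $d\times d$ Hermitian contractions, we prove the tail bound $d\exp(-\frac{t^2/2}{\alpha(\lambda)n+t/3})$. For every $0<\lambda<1$, neither $\alpha(\lambda)$ nor $1/3$ can be lowered. We also determine the exact worst-case exponent at every deviation. The extremal example for small deviations is built from the Z-channel, and its tails are heavier than those of the two-state chain.

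## 1 Introduction

Hoeffding's inequality [Hoe63] is robust to adaptivity: each summand may be chosen after seeing the earlier samples, and the bound does not change [Hoe63, Azu67]. The matrix inequalities that began with Ahlswede and Winter [AW02] also have adaptive versions [Tro12]. These are the main tool in the analysis of random products of unitaries by Chen, Huang, Kueng, and Tropp [CHKT21].

For Markov chains with a spectral gap, the theory concerns observables that are fixed in advance. Gillman proved a Chernoff bound for expander walks [Gil98]. León and Perron found the optimal exponent for finite reversible chains and showed that a two-state chain attains it [LP04]. Their bound was extended to general state spaces and time-dependent observables in [Mia14, FJS21]. Garg, Lee, Song, and Srivastava proved the first matrix bound [GLSS18], and Neeman, Shi, and Ward treated general chains [NSW24]. Song combined their product estimate with the trace inequality of Sutter, Berta, and Tomamichel [SBT17] to obtain the sharp matrix Hoeffding constant [Son26]. Kachaiev gave a short proof of the product estimate [Kac26], and Zanetti studied inhomogeneous chains [Zan26].

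Unrestricted adaptivity destroys these bounds. On the symmetric two-state chain with values $\pm1$, a gambler who bets on the previous state earns $\sum_j s_{j-1}s_j$, which grows like $\lambda n$. This gambler has one bit of memory and overwrites it at every step.

The proof in [Son26] suggests a form of adaptivity that may be harmless. It uses products of matrices $\exp((1+iu)\theta F_j(s_j)/2)$, and the unitary factors $\exp(iu\theta F_j(s_j)/2)$ cost nothing, however large $u$ is. Those factors commute with $F_j(s_j)$. We ask what happens when arbitrary unitaries $U_j(s_j)$ take their place. This leads to the sum

$$S:=\sum_{j=1}^n W_jF_j(s_j)W_j^*,\qquad W_j:=U_1(s_1)\cdots U_{j-1}(s_{j-1}),$$

which we call a *sum in a moving frame*. When the $U_j$ are permutation matrices and the $F_j$ are diagonal, $S$ lists the winnings of a gambler with $d$ memory states who never erases anything, one entry for each initial state. Such a gambler is a permutation branching program. The joint chain $(W_j,s_j)$ need not have a spectral gap, so the results above do not apply to it.

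### 1.1 Our Results

Does $S$ concentrate, and if so, with which constants? We are not aware of earlier work on this question. Throughout, $s_1,\dots,s_n$ is a stationary trajectory with $L^2$ contraction $\lambda<1$, and $\alpha(\lambda):=(1+\lambda)/(1-\lambda)$.

**Theorem 1.1** (Moving-frame matrix Azuma bound, informal version of Theorem 5.1 and Proposition 5.3)**.** *Suppose that $\mathbb E_\mu[F_j]=0$ and $-I\preceq F_j\preceq I$. Then, for all unitaries $U_j$ and all $t\ge0$,*

$$\Pr[\lambda_{\max}(S)\ge t]\le d\exp\Big(-\frac{t^2/2}{\alpha(\lambda)n+t/3}\Big).$$

*For each $0<\lambda<1$, neither $\alpha(\lambda)$ nor $1/3$ can be replaced by a smaller constant.*

When all $U_j=I$, [Son26, Corollary 4.2] gives this bound without the term $t/3$. A moving frame therefore leaves the variance coefficient unchanged, but it makes the fixed-frame inequality false for every $0<\lambda<1$. The necessary correction does not depend on $\lambda$.

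Theorem 1.1 follows from an exact formula for the worst-case exponent. Write $D$ for relative entropy and $\mathrm{kl}$ for its Bernoulli form. For $\ell\le m$, let $\pi_\ell$ be the law of two bits $(x,y)$ with means $\ell,m$ and correlation $\lambda$, whenever it exists. Define

$$J_\lambda(m,q):=\inf_{\ell,\nu}\big\{D(\nu\|\pi_\ell)-\mathrm{kl}(q\|m)\ :\ \nu(y=1)=q,\ \ \mathrm{kl}(\nu(x=1)\|\ell)=\mathrm{kl}(q\|m)\big\}.$$

**Theorem 1.2** (Exact Chernoff exponent, informal version of Theorem 4.1 and Proposition 4.5)**.** *Suppose that $0<\lambda<1$, $0\preceq F_j\preceq I$, and $\mathbb E_\mu[F_j]=mI$. Then, for $0<m<q<1$,*

$$\Pr[\lambda_{\max}(S)\ge qn]\le d\exp(-nJ_\lambda(m,q)).$$

*No larger exponent is valid, even for finite reversible chains and permutation branching programs.*

Restricting the infimum to $\ell=m$ and $\nu(x=1)=q$ gives the León–Perron exponent. In a fixed frame the two marginals of $\nu$ must be equal. In a moving frame they need only have equal relative entropies. Theorem 4.1 evaluates the infimum explicitly. In one regime it is attained by the *Z-channel*, the pair in which $x=1$ forces $y=1$. In the other it equals half of the León–Perron exponent at $\lambda^2$.

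For unequal ranges we have the following bound. We do not claim that its constant is optimal.

**Theorem 1.3** (Unequal ranges, informal version of Theorem 6.1)**.** *Suppose that $\mathbb E_\mu[F_j]=0$ and $a_jI\preceq F_j\preceq b_jI$. Then*

$$\Pr[\lambda_{\max}(S)\ge t]\le d\exp\Big(-\frac{2t^2}{(\alpha(\lambda)+1/\alpha(\lambda))\sum_j(b_j-a_j)^2}\Big).$$

**Corollary 1.4** (Products of unitaries, informal version of Corollary 6.2)**.** *Suppose that the $V_j(s)$ are unitary and $\|V_j(s)-\mathbb E_\mu[V_j]\|\le\mathcal M$. Then*

$$\Pr\Big[\Big\|\prod_{j=1}^nV_j(s_j)-\prod_{j=1}^n\mathbb E_\mu[V_j]\Big\|\ge t\Big]\le2d\exp\Big(-\frac{t^2/2}{\alpha(\lambda)n\mathcal M^2+\mathcal Mt/3}\Big).$$

**Remark 1.5** (Comparison with earlier work)**.** The bound for random products in [CHKT21] requires the conditional mean of each factor to be accurate. Corollary 1.4 involves only the stationary mean, so the factors can be drawn by an expander walk at $O(1)$ random bits per step. Golowich and Vadhan showed that expander walks fool permutation branching programs with additive error $O(\lambda)$ [GV22]. An additive error of this size does not control exponentially small tails.

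Several of our ingredients are borrowed. The Hölder split between a conditional trace estimate and a product estimate comes from [Son26, Section 6]. The case $p=2$ of Lemma 4.3 is the resolvent argument of [Mia14, Kac26], and the quadratic majorants follow Bennett [Ben62]. Balancing a forward term against a backward term is in the spirit of [LZ88]. For a fixed $\pi_\ell$, optimization problems like the one defining $J_\lambda$ appear in the study of small-set expansion [AG76, YAC24]. Reversible reuse of memory is familiar from the analysis of Maxwell's demon [Ben82]. The main new steps are the extremality of the Z-channel (Lemmas 4.3 and 4.4) and the matching construction (Proposition 4.5).

**Roadmap.** Section 2 fixes notation and collects known tools. Section 3 proves two trace estimates that hold in every moving frame. Section 4 determines the exact exponent. Section 5 derives the Azuma bound and shows that both of its constants are optimal. Section 6 treats unequal ranges and products of unitaries.

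## 2 Preliminaries

We write $\|\cdot\|$ for operator norms and for the norm of $L^2(\mu;\mathbb C^d)$, $\|\cdot\|_2$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm. A matrix-valued function acts on $L^2(\mu;\mathbb C^d)$ by pointwise multiplication, and $P$ acts entrywise.

**Definition 2.1** (Moving-frame setup)**.** *Let $s_0,\dots,s_n$ be a stationary Markov chain on $\mathcal X$ with kernel $P$ and marginal $\mu$. Assume that $\|P-\Pi\|\le\lambda<1$ on $L^2(\mu)$, where $\Pi f:=\mathbb E_\mu[f]$. Let $F_j$ and $U_j$ be measurable maps from $\mathcal X$ to the Hermitian and the unitary $d\times d$ matrices, respectively. Set*

$$W_1:=I,\qquad W_{j+1}:=W_jU_j(s_j),\qquad S:=\sum_{j=1}^nW_jF_j(s_j)W_j^*.$$

For $k\in L^2(\mu;\mathbb C^d)$ with mean $\bar k$, the contraction hypothesis gives

$$\|Pk\|^2\le\lambda^2\|k\|^2+(1-\lambda^2)|\bar k|^2.\tag{1}$$

If $B$ is a positive definite function with $\mathbb E_\mu[B]\preceq\beta I$, then

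$$|\bar k|^2\le\beta\,\mathbb E_\mu[\langle k,B^{-1}k\rangle],\tag{2}$$

by the Cauchy–Schwarz inequality applied to $\mathbb E_\mu[\langle B^{1/2}\bar k,B^{-1/2}k\rangle]$.

**Definition 2.2** (Admissible pairs)**.** *Fix $0<\lambda<1$ and $0<m<q<1$, and set $\ell_0:=\lambda^2m/(1-m+\lambda^2m)$. For $\ell\in[\ell_0,m]$, let $\pi_\ell$ be the law of $(x,y)\in\{0,1\}^2$ with means $\ell,m$ and correlation $\lambda$. A pair $(\ell,\nu)$ is admissible if $\nu\ll\pi_\ell$, $\nu(y=1)=q$, and $\mathrm{kl}(\nu(x=1)\|\ell)=\mathrm{kl}(q\|m)$. Its cost is*

$$D(\nu\|\pi_\ell)-\mathrm{kl}(q\|m)=\mathbb E_\nu\Big[\log\frac{\nu(y|x)}{\pi_\ell(y|x)}\Big]=\mathbb E_\nu\Big[\log\frac{\nu(x|y)}{\pi_\ell(x|y)}\Big].\tag{3}$$

*The infimum of the costs is $J_\lambda(m,q)$.*

The equalities in Eq. (3) are the chain rule. Every $\pi_\ell$ gives positive mass to $(0,1)$ and $(1,1)$. The law $\pi_{\ell_0}$ is the Z-channel: it gives masses $\ell_0$, $m-\ell_0$, $1-m$ to $(1,1)$, $(0,1)$, $(0,0)$. Let $X$ and $Y$ denote $x$ and $y$ normalized to mean zero and variance one under $\pi_\ell$. Then $\mathbb E[Y|x]=\lambda X$ and $\mathbb E[X|y]=\lambda Y$. Expectations over the bits are under $\pi_\ell$ unless indicated otherwise.

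**Definition 2.3** (Tilt)**.** *A tilt is a triple $(\ell,H,p)$ with $\ell\in[\ell_0,m]$, $H>1$, and $p\ge2$. Set*

$$h(u):=1+(H-1)u,\qquad\bar h:=h(m),\qquad z_x:=\mathbb E[h(y)|x],\qquad g(x):=z_x^{p-1}.$$

*Define $R$ and $c$ by $g(x)=Rz_x-c$ for $x\in\{0,1\}$, and set*

$$c':=(1-\lambda^2)R\bar h-c,\qquad w(u):=\lambda^2R+c'/h(u).$$

*The tilt is valid if $c'\ge0$ and either $p=2$ or $\ell=\ell_0$.*

For $p=2$ we have $R=1$ and $c=0$, so the tilt is always valid. Since $\mathbb E[z_x|y]=\lambda^2h(y)+(1-\lambda^2)\bar h$, every tilt satisfies

$$h(y)w(y)=\mathbb E[g(x)|y],\qquad y\in\{0,1\}.\tag{4}$$

We use the following known results. The first is the multivariate Golden–Thompson inequality followed by Jensen's inequality.

**Lemma 2.4** ([SBT17, Corollary 3.3]; see [Son26, Eq. (6)])**.** *There is a fixed probability density $\beta_0$ on $\mathbb R$ such that all Hermitian $H_1,\dots,H_N$ satisfy*

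$$\mathrm{tr}\Big[\exp\Big(\sum_jH_j\Big)\Big]\le\int_{\mathbb R}\beta_0(u)\Big\|\prod_j\exp\Big(\frac{1+iu}2H_j\Big)\Big\|_2^2\,\mathrm du.$$

**Lemma 2.5** ([Tro12, Corollary 3.3])**.** *If $A$ is a fixed Hermitian matrix and $B$ is a bounded random Hermitian matrix, then $\mathbb E[\mathrm{tr}[\exp(A+B)]]\le\mathrm{tr}[\exp(A+\log\mathbb E[e^B])]$.*

Let $K_\lambda$ be the kernel on $\{0,1\}$ that stays put with probability $\lambda$ and otherwise resamples from the Bernoulli law with mean $m$. Let $\varrho_\lambda(\theta)$ be the Perron root of $h\mapsto e^{\theta y}K_\lambda h(y)$. The León–Perron exponent is $I_\lambda(m,q):=\sup_\theta(\theta q-\log\varrho_\lambda(\theta))$.

**Lemma 2.6** ([LP04]; see [Kac26, Lemma 3])**.** *For every real $\theta$, $\log\varrho_\lambda(\theta)\le\theta m+\alpha(\lambda)\theta^2/8$.*

**Lemma 2.7** (Two-point comparison, after [Ben62])**.** *If $\Theta'''\ge0$ on an interval containing the values of $X$ and $Y$, then $\mathbb E[\Theta(Y)]\le\mathbb E[\Theta(X)]$.*

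*Proof.* Let $Q$ be the quadratic that is tangent to $\Theta$ at $\min X$ and meets it at $\max X$. Then $\Theta\le Q$ to the left of $\max X$, and $\max Y\le\max X$ because $\ell\le m$. Hence $\mathbb E[\Theta(Y)]\le\mathbb E[Q(Y)]=\mathbb E[Q(X)]=\mathbb E[\Theta(X)]$. □

## 3 Shared trace estimates

The frame $W_j$ is naturally attached to the transition from $s_{j-1}$ to $s_j$. Both estimates of this section therefore allow a summand at each end of that transition.

**Lemma 3.1** (Product estimate)**.** *Under Definition 2.1, let $G_j$ and $G_j'$ be bounded Hermitian functions. Then*

$$\mathbb E\Big[\mathrm{tr}\Big[\exp\Big(\sum_{j=1}^nW_j(G'_j(s_{j-1})+G_j(s_j))W_j^*\Big)\Big]\Big]\le d\prod_{j=1}^n\|e^{G'_j}Pe^{G_j}\|.$$

*Proof.* Apply Lemma 2.4 to the $2n$ summands in their natural order. Fix $u$, and set $\zeta:=(1+iu)/2$ and

$$B_j:=e^{\zeta G'_j(s_{j-1})}e^{\zeta G_j(s_j)}U_j(s_j).$$

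Since $W_j^*W_{j+1}=U_j(s_j)$, the product in Lemma 2.4 is $B_1\cdots B_nW_{n+1}^*$. On matrix-valued functions with the norm $\mathbb E_\mu[\|A\|_2^2]^{1/2}$, define $\mathcal T_jA(s):=\mathbb E[B_jA(s_j)B_j^*\mid s_{j-1}=s]$. Then

$$\mathbb E[\|B_1\cdots B_n\|_2^2]=\langle I,\mathcal T_1\cdots\mathcal T_nI\rangle\le d\prod_{j=1}^n\|\mathcal T_j\|,$$

where the first step is the Markov property, and the second step uses $\|I\|_2^2=d$.

Drop the index $j$, and consider the analytic family

$$\mathcal S(\xi)A:=e^{\xi G'}P\big(e^{\xi G}Ae^{(1-\xi)G}\big)e^{(1-\xi)G'}.$$

Pointwise conjugation by unitaries is an isometry. Hence $\|\mathcal T\|=\|\mathcal S(1/2)\|$, and $\|\mathcal S(\xi)\|$ depends only on $\mathrm{Re}\,\xi$. The operator $\mathcal S(1)$ applies $e^{G'}Pe^G$ to each column, and $\mathcal S(0)A=(\mathcal S(1)A^*)^*$. Both have norm $\|e^{G'}Pe^G\|$, so the three-lines theorem gives $\|\mathcal S(1/2)\|\le\|e^{G'}Pe^G\|$. Integrating over $u$ completes the proof. □

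**Lemma 3.2** (Conditional estimate)**.** *Under Definition 2.1, let $B_j$ be bounded positive definite functions with bounded inverses. Then*

$$\mathbb E\Big[\mathrm{tr}\Big[\exp\Big(\sum_{j=1}^nW_j\big(\log B_j(s_j)-\log(PB_j)(s_{j-1})\big)W_j^*\Big)\Big]\Big]\le d.$$

*Proof.* Condition on $s_0,\dots,s_{n-1}$, which determine $W_n$. Lemma 2.5 with $B=W_n\log B_n(s_n)W_n^*$ removes the last summand. Repeat this for the remaining summands. □

## 4 Exact Chernoff exponent

Section 4.1 reduces the Chernoff bound to two lemmas. Section 4.2 proves the first, a weighted contraction estimate. Section 4.3 proves the second, which selects the tilt. Section 4.4 constructs the matching permutation branching program.

### 4.1 Moving-frame matrix Chernoff bound

**Theorem 4.1** (Exact Chernoff exponent, formal version of Theorem 1.2)**.** *Under Definitions 2.1 and 2.2, suppose that $0\preceq F_j(s)\preceq I$ and $\mathbb E_\mu[F_j]=mI$. Then the expected number of eigenvalues of $S$ in $[qn,\infty)$ is at most $d\exp(-nJ_\lambda(m,q))$. In particular, this bounds $\Pr[\lambda_{\max}(S)\ge qn]$.*

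*Moreover, let $r\in(\ell_0,q)$ be the solution of $\mathrm{kl}(r\|\ell_0)=\mathrm{kl}(q\|m)$. Then*

$$J_\lambda(m,q)=\begin{cases}q\,\mathrm{kl}\big(\frac rq\big\|\frac{\ell_0}m\big),&\text{if }\ \dfrac{r(1-r)}{(q-r)^2}\ge\dfrac{\ell_0(1-\ell_0)}{(m-\ell_0)^2},\\[2mm]\frac12I_{\lambda^2}(m,q),&\text{otherwise.}\end{cases}\tag{5}$$

For a permutation branching program with a uniformly random initial state, the eigenvalue count gives a tail bound with no factor $d$.

*Proof.* Let $J^*$ denote the right-hand side of Eq. (5). Lemma 4.4 provides a valid tilt for which $\nu\propto g(x)h(y)\pi_\ell$ is admissible with cost $J^*$. Define

$$A:=\sum_jW_j\big(\log h(F_j(s_j))-\log h(PF_j(s_{j-1}))\big)W_j^*,$$

$$B:=\sum_jW_j\Big(\frac{p-2}2\log h(PF_j(s_{j-1}))-\frac12\log w(F_j(s_j))\Big)W_j^*.$$

Since $h$ is affine, $h(PF_j)=P(h(F_j))$, so Lemma 3.2 gives $\mathbb E[\mathrm{tr}[e^A]]\le d$. Lemmas 3.1 and 4.3 give $\mathbb E[\mathrm{tr}[e^B]]\le d$. The terms involving $PF_j$ cancel in the combination

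$$\Big(1-\frac2p\Big)A+\frac2pB=\sum_jW_j\varphi(F_j(s_j))W_j^*,\qquad\varphi:=\Big(1-\frac2p\Big)\log h-\frac1p\log w.$$

Because $c'\ge0$, the function $w$ is log-convex and nonincreasing. Hence $\varphi$ is concave and nondecreasing. With $\theta:=\varphi(1)-\varphi(0)\ge0$, we get $\varphi(u)\ge\varphi(0)+\theta u$ on $[0,1]$. Therefore

$$\begin{aligned}e^{n\varphi(0)}\mathbb E[\mathrm{tr}[e^{\theta S}]]&\le\mathbb E[\mathrm{tr}[e^{(1-2/p)A+(2/p)B}]]\\&\le\mathbb E[\mathrm{tr}[e^A]]^{1-2/p}\,\mathbb E[\mathrm{tr}[e^B]]^{2/p}\le d,\end{aligned}$$

where the first step uses monotonicity of the trace exponential, and the second step uses convexity of $\log\mathrm{tr}\exp$ and Hölder's inequality. The expected number of eigenvalues in $[qn,\infty)$ is thus at most $d\exp(-n(\varphi(0)+\theta q))$.

For bits $x$ and $y$, Eq. (4) and $g(x)=z_x^{p-1}$ give

$$\varphi(y)=\Big(1-\frac1p\Big)\log\frac{h(y)}{z_x}+\frac1p\log\frac{g(x)}{\mathbb E[g|y]}.$$

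The two ratios are $\nu(y|x)/\pi_\ell(y|x)$ and $\nu(x|y)/\pi_\ell(x|y)$. By Eq. (3), $\varphi(0)+\theta q=\mathbb E_\nu[\varphi(y)]=J^*$. This proves the bound with exponent $J^*$.

Since $J^*$ is the cost of an admissible pair, $J_\lambda(m,q)\le J^*$. Comparing the bound just proved with Proposition 4.5 shows that every admissible pair has cost at least $J^*$. Hence $J_\lambda(m,q)=J^*$. □

**Remark 4.2** (Slow approach to independence)**.** Fix $m<q$ and let $\lambda\to0$. Then $r\sim\mathrm{kl}(q\|m)/(2\log(1/\lambda))$, and the first case of Eq. (5) applies. The middle expression in Eq. (3) gives $J_\lambda(m,q)=\mathrm{kl}(q\|m)-(1+o(1))\,r\log(q/m)$. The loss relative to independent sampling is therefore of order $1/\log(1/\lambda)$. For the León–Perron exponent it is $O(\lambda)$.

### 4.2 Weighted contraction estimate

The next lemma expresses the extremality of the Z-channel. Its weights are calibrated on a pair of bits, yet it holds for every chain and every matrix observable.

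**Lemma 4.3** (Weighted contraction)**.** *Suppose that $0\preceq F\preceq I$ and $\mathbb E_\mu[F]=mI$. Then every valid tilt satisfies*

$$\|h(PF)^{(p-2)/2}\,P\,w(F)^{-1/2}\|\le1.$$

*Proof.* Put $b:=p-2$ and $Z:=h(PF)$. We claim that every $k\in L^2(\mu;\mathbb C^d)$ satisfies

$$\mathbb E_\mu[\langle Pk,Z^bPk\rangle]\le R\|Pk\|^2-\frac c{\bar h}|\bar k|^2.\tag{6}$$

The claim implies the lemma, because

$$\mathbb E_\mu[\langle Pk,Z^bPk\rangle]\le\lambda^2R\|k\|^2+\frac{c'}{\bar h}|\bar k|^2\le\mathbb E_\mu[\langle k,w(F)k\rangle],$$

where the first step follows from Eqs. (6) and (1), and the second step follows from $c'\ge0$ and Eq. (2) with $B=h(F)$.

For $p=2$, Eq. (6) is an identity. Assume that $b>0$ and $\ell=\ell_0$. Since $x=1$ forces $y=1$, we have $z_1=H$, so the spectrum of $Z$ lies in $(0,z_1]$. Moreover,

$$c=\frac{z_0z_1(z_1^b-z_0^b)}{z_1-z_0}>0,\qquad R-z_1^b=\frac c{z_1}>0.$$

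Thus $f(t):=c/(R-t^b)$ is positive on $(0,z_1]$ and fixes $z_0$ and $z_1$. Write

$$f(t)-t=\frac{t^{b+1}-Rt+c}{R-t^b}=(t-z_0)(t-z_1)\Omega(t),\qquad\Omega(t)=\frac{T(t)}{R-t^b}.$$

Here $\Omega(t)$ and $T(t)>0$ are the second divided differences of $f$ and of the function $u\mapsto u^{b+1}$ at the points $z_0,z_1,t$.

We check that $\Omega$ is nondecreasing on $(0,z_1]$. If $b\ge1$, then $T$ is nondecreasing and $R-t^b$ is decreasing, which suffices. If $b<1$, put $v:=t^b/R$. Differentiation gives

$$t^3f'''(t)=\frac{cbv}{R(1-v)^4}\big((1-b)(2-b)-4(1-b^2)v+(1+b)(2+b)v^2\big).$$

The quadratic has discriminant $-12b^2(1-b^2)<0$. Hence $f'''>0$, which again suffices.

The quadratic $Q(t):=t+\Omega(z_0)(t-z_0)(t-z_1)$ is convex, and on $(0,z_1]$ it satisfies

$$Q(t)-f(t)=(t-z_0)(z_1-t)(\Omega(t)-\Omega(z_0))\ge0.$$

Next, $\mathbb E_\mu[Z]=\bar hI$ and $\mathbb E[z_x]=\bar h$. Applying Eq. (1) to $(F-mI)e$ for each vector $e$, and using $F^2\preceq F$, gives

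$$\mathbb E_\mu[(Z-\bar hI)^2]\preceq\lambda^2(H-1)^2m(1-m)I=\mathrm{Var}(z_x)I.$$

Consequently,

$$\mathbb E_\mu[f(Z)]\preceq\mathbb E_\mu[Q(Z)]\preceq\mathbb E[Q(z_x)]I=\bar hI,$$

where the first step is functional calculus, the second step compares the first two moments, and the third step uses $Q(z_x)=z_x$. Finally, $Z^b=RI-cf(Z)^{-1}$. Applying Eq. (2) to $Pk$ with $B=f(Z)$ proves Eq. (6). □

### 4.3 Choice of the tilt

**Lemma 4.4** (Balanced tilt)**.** *There is a valid tilt for which $\nu\propto g(x)h(y)\pi_\ell$ is admissible, with cost equal to the right-hand side of Eq. (5). Moreover,*

$$\frac rq\ge\frac{\ell_0}m,\qquad\frac{q-r}{1-r}>\frac{m-\ell_0}{1-\ell_0}.\tag{7}$$

*Proof.* We will twice use the identity

$$(1+\beta t)(1+\lambda^2\beta t)=(1+\lambda\beta t)^2+(1-\lambda)^2\beta t.\tag{8}$$

First take $\ell=\ell_0$. For $0<u<q$, let $\nu_u$ give masses $u$, $q-u$, $1-q$ to $(1,1)$, $(0,1)$, $(0,0)$. Then $\nu_u=g(x)h(y)\pi_{\ell_0}$ for positive functions $g,h$, which are unique up to scaling. Let $z:=\mathbb E[h|x]$ and $g^*:=\mathbb E[g|y]$, and write $[f]:=f(1)/f(0)$. With $\kappa:=(q-u)/(m-\ell_0)$, we have

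$$[g]=\frac u{\ell_0\kappa},\qquad[g^*]=\frac q{m\kappa},\qquad[h]=\frac{(1-m)\kappa}{1-q},\qquad[z]=\frac{(1-\ell_0)\kappa}{1-u}.$$

At $u_1:=q\ell_0/m$, the function $g$ is constant, so $\nu_{u_1}(x|y)=\pi_{\ell_0}(x|y)$. Data processing gives $\mathrm{kl}(u_1\|\ell_0)\le\mathrm{kl}(q\|m)$, and hence $r\ge u_1$.

On $[u_1,q)$, the ratio $[g^*]$ increases from $1$ to $\infty$, while $[g^*][h]$ is a constant larger than $1$. So $[g^*]=[h]$ at a unique point $u_2$. At that point we may take $g=1+\beta X$ and $h=1+\lambda\beta Y$, up to normalization, with $\beta>0$. Put $\psi(t):=(1+\lambda\beta t)^2/(1+\lambda^2\beta^2)$. The $y$-marginal of $\nu_{u_2}$ has density $\psi(Y)$, and the $x$-marginal has density $(1+\beta X)(1+\lambda^2\beta X)/(1+\lambda^2\beta^2)$. By Eq. (8), the latter gives $x=1$ more mass than the density $\psi(X)$ does, and $\psi(X)$ gives it mass larger than $\ell_0$. Hence

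$$\mathrm{kl}(u_2\|\ell_0)\ge\mathbb E[\psi(X)\log\psi(X)]\ge\mathbb E[\psi(Y)\log\psi(Y)]=\mathrm{kl}(q\|m),$$

where the second step is Lemma 2.7, since $(\psi\log\psi)'''>0$ wherever $1+\lambda\beta t>0$. Thus $r\le u_2$.

At $u=r$ we therefore have $1\le[g^*]\le[h]$. It follows that $[h]>1$ and $[z]>1$, which proves Eq. (7). Note also that $[g]/[z]$ increases with $u$, and that the condition in Eq. (5) says exactly that $[g]\ge[z]$ at $u=r$.

*Case 1: the condition holds.* At $u=r$, take $H:=[h]$ and $p:=1+\log[g]/\log[z]\ge2$. This tilt produces $\nu_r$, which is admissible. By Eq. (4), $[g^*]\le[h]$ means that $w(1)\le w(0)$, so $c'\ge0$. The last expression in Eq. (3) gives the cost $q\,\mathrm{kl}(r/q\|\ell_0/m)$.

*Case 2: the condition fails.* Take $p=2$. Choose a positive $h\propto1+\beta Y$, with $\beta>0$, such that the density proportional to $hK_{\lambda^2}h\propto(1+\beta Y)(1+\lambda^2\beta Y)$ gives $y=1$ mass $q$. For every $\ell\in[\ell_0,m]$, the law $\nu\propto z_xh(y)\pi_\ell$ has this $y$-marginal. Its $x$-marginal has density proportional to $(1+\lambda\beta X)^2$.

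At $\ell=\ell_0$, this law is the $\nu_u$ with $[g]=[z]$. Then $u>r$, so its $x$-marginal has relative entropy larger than $\mathrm{kl}(q\|m)$. At $\ell=m$, Eq. (8) gives $m<\nu(x=1)<q$, so the relative entropy is smaller. By continuity, some $\ell$ makes the pair admissible.

To find its cost, define $\theta$ and $\varrho$ by $\log(h/K_{\lambda^2}h)=\theta y-\log\varrho$. Averaging the last two expressions in Eq. (3) gives the cost $\frac12(\theta q-\log\varrho)$. Now $h$ is the Perron vector for $\varrho=\varrho_{\lambda^2}(\theta)$. First-order perturbation of the symmetrized matrix gives $(\log\varrho_{\lambda^2})'(\theta)=\mathbb E[y\,hK_{\lambda^2}h]/\mathbb E[hK_{\lambda^2}h]=q$. Since $\log\varrho_{\lambda^2}$ is convex, the cost is $\frac12I_{\lambda^2}(m,q)$. □

### 4.4 Permutation obstruction

The entropy constraint in Definition 2.2 has a counting interpretation. A reversible gambler can turn the record of a lucky block of outputs into a favorable block of inputs, provided that the lucky records are no more numerous than the favorable inputs.

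**Proposition 4.5** (Permutation obstruction)**.** *Let $(\ell,\nu)$ be admissible with cost $C$, and let $\eta>0$. There exist a dimension $d$, a finite symmetric chain, diagonal observables $F_j$, and permutation matrices $U_j$ that satisfy the hypotheses of Theorem 4.1, such that*

$$\Pr[\lambda_{\max}(S)\ge qn]\ge e^{-n(C+\eta)}\qquad\text{for all sufficiently large }n.$$

*Proof.* Put $\rho:=\nu(x=1)$. For some $x$ with $\nu(x,0)>0$, move a little mass from $(x,0)$ to $(x,1)$. This gives $\nu'\ll\pi_\ell$ with the same $x$-marginal, with $\nu'(y=1)>q$, and with

$$\mathbb E_{\nu'}[\log(\nu'(y|x)/\pi_\ell(y|x))]<C+\eta/2.$$

Fix $q'$ with $q<q'<\nu'(y=1)$. Then $\mathrm{kl}(\rho\|\ell)<\mathrm{kl}(q'\|m)$. Below, we take $\delta>0$ small, then $L$ large, and then $N$ large.

*The chain.* Draw $L$ independent pairs $(x_i,y_i)$ from $\pi_\ell$. Let the permutation $\sigma$ of $[L]$ send each index to its rank in decreasing order of $x_i$. Let $\omega$ do the same for $y_i$. Break ties uniformly and independently, and set $\tau:=\omega\sigma^{-1}$. By exchangeability, $\sigma$ is uniform and independent of $\tau$. Hence $Tf(\sigma):=\mathbb E_\tau[f(\tau\sigma)]$ equals $\mathbb E[f(\omega)|\sigma]$. This operator factors through the $L$-th tensor power of the conditional expectation of $\pi_\ell$, so it has norm at most $\lambda$ on mean-zero functions.

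The states of the chain are pairs of permutations. One step is

$$(\sigma,\omega)\mapsto(\tilde\tau^{-1}\omega,\ \tau\sigma),$$

where $\tau$ and $\tilde\tau$ are fresh independent copies. This kernel is symmetric. It is $T\otimes T^*$ composed with a swap, so $\|P-\Pi\|\le\lambda$. Along a trajectory $s_j=(\sigma_j,\omega_j)$, the permutations $\tau_j:=\omega_j\sigma_{j-1}^{-1}$ are independent copies of $\tau$.

*The program.* The memory consists of $N$ registers with values in $[L]$, so $d=L^N$. Register $j\bmod N$ is active at step $j$. Let $\Gamma$ be a permutation of $[L]^N$, to be chosen below. Let $f:[L]\to[0,1]$ have mean $m$ and equal $1$ on all ranks at most $mL$. On reading $s_j$, the program does the following.

1. It applies $\omega_j$ to the active register and receives $f$ of the result.
2. If $N$ divides $j$, it applies $\Gamma$ to the whole memory.
3. It applies $\sigma_j^{-1}$ to the next active register.

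The update is a permutation of $[L]^N$ determined by $j$ and $s_j$. Let $U_j(s_j)^*$ be its matrix, and let $F_j(s_j)$ be the diagonal matrix of payoffs. Since $\omega_j$ is uniform, $\mathbb E_\mu[F_j]=mI$. The diagonal entries of $S$ are the total payoffs from the different initial states.

Instruction 3 of step $j-1$ and instruction 1 of step $j$ together apply $\tau_j$ to the active register. Since $\lambda_{\max}(S)$ maximizes over initial states, we may assume that $\sigma_0^{-1}$ is applied before step 1, to any contents that we choose. Each block of $N$ steps then applies independent copies of $\tau$ to the registers, collects $f$ from each register, and applies $\Gamma$.

*The recoding.* Let $L_1:=\{k\in[L]:k\le(\ell-\delta)L\}$ and $L_0:=\{k\in[L]:k>(\ell+\delta)L\}$. For $k\in L_x$, the index $\sigma^{-1}(k)$ has first bit $x$ with probability $1-o(1)$, uniformly as $L\to\infty$. If its second bit is $1$, then its $\omega$-rank is uniform among the first $\sum_iy_i$ ranks, and $\sum_iy_i/L\to m$ in probability. Hence

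$$\Pr[\tau(k)\le mL]\ge(1-\delta)\pi_\ell(y=1|x),\qquad k\in L_x.\tag{9}$$

Let $\mathcal A\subseteq[L]^N$ consist of the vectors in which at least $q'N$ entries are at most $mL$. Let $\mathcal B$ consist of the vectors with $N_1:=\lfloor\rho N\rfloor$ entries in $L_1$ and $N_0:=N-N_1$ entries in $L_0$. The Chernoff bound and Stirling's formula give

$$|\mathcal A|\le L^Ne^{-N\mathrm{kl}(q'\|m)},\qquad|\mathcal B|=L^Ne^{-N(\mathrm{kl}(\rho\|\ell)+o(1))},$$

where $o(1)$ refers to our order of choosing $\delta,L,N$. So $|\mathcal A|\le|\mathcal B|$, and we choose $\Gamma$ with $\Gamma(\mathcal A)\subseteq\mathcal B$.

Consider a block that starts in $\mathcal B$. It reaches $\mathcal A$ if, for each $x$, at least $\lfloor\nu'(y=1|x)N_x\rfloor$ of the registers that start in $L_x$ move to ranks at most $mL$. By Eq. (9) and Stirling's formula, this has probability at least

$$\exp\Big(-\sum_xN_x\,\mathrm{kl}\big(\nu'(y=1|x)\,\big\|\,(1-\delta)\pi_\ell(y=1|x)\big)-o(N)\Big)\ge e^{-N(C+\eta)}.$$

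In that case the block earns at least $q'N$, and the next block again starts in $\mathcal B$. Starting from $\mathcal B$, all $\lfloor n/N\rfloor$ complete blocks succeed with probability at least $e^{-n(C+\eta)}$. They earn at least $q'N\lfloor n/N\rfloor$, which exceeds $qn$ for large $n$. □

## 5 Sharp Azuma bound

Section 5.1 extracts the Azuma bound from the exact exponent. Section 5.2 proves the Bernoulli inequality that it needs. Section 5.3 shows that both constants are optimal.

### 5.1 Moving-frame matrix Azuma bound

**Theorem 5.1** (Moving-frame matrix Azuma bound, formal version of Theorem 1.1)**.** *Under Definition 2.1, suppose that $\mathbb E_\mu[F_j]=0$ and $-I\preceq F_j(s)\preceq I$. Then, for all $t\ge0$,*

$$\Pr[\lambda_{\max}(S)\ge t]\le d\exp\Big(-\frac{t^2/2}{\alpha(\lambda)n+t/3}\Big).$$

*Proof.* Since $\|S\|\le n$ and the bound is continuous, we may assume that $\lambda>0$ and $\epsilon:=t/n\in(0,1)$. Apply Theorem 4.1 to $(I+F_j)/2$, with $m=1/2$ and $q=(1+\epsilon)/2$. Writing $J:=J_\lambda(m,q)$ and $\alpha:=\alpha(\lambda)$, we must show that

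$$\epsilon^2\le2J(\alpha+\epsilon/3).\tag{10}$$

Here $\ell_0=\lambda^2/(1+\lambda^2)$. Under $\pi_{\ell_0}$ we have $X\in\{-\lambda,1/\lambda\}$ and $Y\in\{-1,1\}$. Write $r=\ell_0(1+\delta/\lambda)$, so that $1-r=(1-\ell_0)(1-\lambda\delta)$. The equation for $r$ becomes

$$\mathbb E[(1+\delta X)\log(1+\delta X)]=\mathbb E[(1+\epsilon Y)\log(1+\epsilon Y)].\tag{11}$$

Lemma 2.7 with $\Theta(u)=-(1+\epsilon u)\log(1+\epsilon u)$ shows that $\delta\ge\epsilon$.

*The first case of Eq. (5).* By Eq. (3),

$$J=(1-r)\,\mathrm{kl}\Big(\frac{q-r}{1-r}\Big\|\frac{1-\lambda^2}2\Big)=q\,\mathrm{kl}\Big(\frac rq\Big\|\frac{2\lambda^2}{1+\lambda^2}\Big).$$

By Eq. (7), Lemma 5.2 applies to both expressions. Multiplying its conclusions by $1-r$ and by $(1+\lambda^2)q/2$, respectively, gives

$$q-r-\frac{1-\lambda^2}2(1-r)\le\frac12\sqrt{2(1-\lambda^2)(1-\lambda\delta)J}+\frac{\lambda^2}3J,$$

$$\frac{1+\lambda^2}2r-\lambda^2q\le\frac\lambda2\sqrt{2(1-\lambda^2)(1+\epsilon)J}+\frac{1-3\lambda^2}6J.$$

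The left-hand sides add up to $(1-\lambda^2)\epsilon/2$. Hence

$$\epsilon\le\sqrt{\frac{2J}{1-\lambda^2}}\big(\sqrt{1-\lambda\delta}+\lambda\sqrt{1+\epsilon}\big)+\frac J3\le\sqrt{2\alpha J}+\frac J3,$$

where the second step uses $\sqrt{1+u}\le1+u/2$ and $\delta\ge\epsilon$. If $\epsilon\ge J/3$, then $(\epsilon-J/3)^2\le2\alpha J$, which gives Eq. (10). If $\epsilon<J/3$, Eq. (10) is immediate.

*The second case of Eq. (5).* The quantity $r(1-r)/(q-r)^2$ increases with $\delta$. The condition in Eq. (5) therefore also fails when $\delta$ is replaced by $\epsilon$, that is,

$$(1+\epsilon/\lambda)(1-\lambda\epsilon)<(1+\epsilon/\alpha)^2.$$

This simplifies to $B\epsilon>1$, where $B:=2\lambda/(1-\lambda^2)$. Put $A:=\alpha(\lambda^2)$, so that $A^2=1+B^2$ and $A+B=\alpha$.

For the observable $2y-1$, the Perron root of the tilted kernel $K_{\lambda^2}$ is proportional to $A\cosh\theta+\sqrt{1+A^2\sinh^2\theta}$. Its logarithmic derivative is $u=A\sinh\theta/\sqrt{1+A^2\sinh^2\theta}$. The Legendre transform thus has derivative $\theta\ge\tanh\theta=u/\sqrt{A^2-B^2u^2}$ at each $u\in[0,1)$. Therefore

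$$2J=I_{\lambda^2}(m,q)\ge\int_0^\epsilon\frac{u\,\mathrm du}{\sqrt{A^2-B^2u^2}}=\frac{\epsilon^2}{A+\sqrt{A^2-B^2\epsilon^2}}\ge\frac{\epsilon^2}\alpha,$$

where the last step uses $B\epsilon>1$. This implies Eq. (10). □

The proof shows that, for $m=1/2$, the Z-channel is extremal whenever $\epsilon\le(1-\lambda^2)/(2\lambda)$. For $\lambda\le\sqrt2-1$, this covers every deviation.

### 5.2 Bernoulli estimate

We need a form of Bernstein's inequality that keeps the exact third-order coefficient, including its sign.

**Lemma 5.2** (Bernoulli estimate)**.** *Let $0<a\le a'<1$ and $k:=\mathrm{kl}(a'\|a)$. Then*

$$a'-a\le\sqrt{2a(1-a)k}+(1-2a)k/3.$$

*Proof.* For $u>0$ we have $u\coth u\ge1+u^2/(3+u)$. Indeed, let $f(u):=u\cosh u-\sinh u\ge0$. Then $(3+u)f(u)-u^2\sinh u$ vanishes at zero and has derivative $f(u)+u\sinh u-u^2e^{-u}\ge0$.

Put $v:=a(1-a)$ and $\gamma:=(1-2a)/3$. Let $\Lambda$ be the cumulant generating function of a centered Bernoulli variable with parameter $a$. For $\theta>0$ with $\gamma\theta<1$,

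$$\begin{aligned}\frac{v\theta}{\Lambda'(\theta)}&=\frac\theta2\coth\frac\theta2-\frac{3\gamma\theta}2\ge1-\frac{3\gamma\theta}2+\frac{\theta^2}{12+2\theta}\\&\ge1-\frac{3\gamma\theta}2+\frac{\gamma^2\theta^2}{4-2\gamma\theta}=\frac{(1-\gamma\theta)^2}{1-\gamma\theta/2}.\end{aligned}$$

The third step is equivalent to $12\gamma^2+2\gamma\theta(1+\gamma)\le4$, which follows from $|\gamma|\le1/3$ and $\gamma\theta<1$. Integration gives $\Lambda(\theta)\le v\theta^2/(2(1-\gamma\theta))$.

We may assume that $k>0$. Substitute $1/\theta:=\gamma+\sqrt{v/(2k)}$ into the inequality $\theta(a'-a)\le k+\Lambda(\theta)$ to obtain the claim. This choice is positive. Indeed, $k\le\log(1/a)\le(1-a)/a$, so $\sqrt{v/(2k)}\ge a/\sqrt2>-\gamma$. □

### 5.3 Sharpness of both constants

**Proposition 5.3** (Obstruction for the Azuma constants)**.** *Fix $0<\lambda<1$. Suppose that Theorem 5.1 holds with denominator $An+Bt$, where $A>0$ and $B\ge0$. Then either $A>\alpha(\lambda)$, or $A=\alpha(\lambda)$ and $B\ge1/3$.*

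*Proof.* We keep the notation $\epsilon,\delta,\alpha$ from Theorem 5.1, and expand the cost of the admissible pair $(\ell_0,\nu_r)$ as $\epsilon\to0$. Since $\mathbb E[X^3]=(1-\lambda^2)/\lambda$ and $\mathbb E[Y^3]=0$, Eq. (11) gives $\delta=\epsilon+(1-\lambda^2)\epsilon^2/(6\lambda)+O(\epsilon^3)$. Put $a:=2\ell_0$ and $\chi:=a/(1-a)=2\lambda^2/(1-\lambda^2)$. Then $r/q=a(1+u)$, where

$$u=\frac{\delta/\lambda-\epsilon}{1+\epsilon}=\frac{1-\lambda}\lambda\,\epsilon\Big(1+\Big(\frac{1+\lambda}{6\lambda}-1\Big)\epsilon+O(\epsilon^2)\Big).$$

The cost is

$$\frac{1+\epsilon}2\Big(\frac{\chi u^2}2-\frac{\chi(1-\chi)u^3}6+O(u^4)\Big)=\frac{\epsilon^2}{2\alpha}-\frac{\epsilon^3}{6\alpha^2}+O(\epsilon^4).$$

Apply the assumed bound to the program of Proposition 4.5, with observables $2F_j-I$. Letting $n\to\infty$ and then $\eta\to0$ shows that this cost is at least $\epsilon^2/(2(A+B\epsilon))$. Comparing the coefficients of $\epsilon^2$ and $\epsilon^3$ completes the proof. □

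## 6 Unequal ranges and products of unitaries

Section 6.1 applies the case $p=2$ of Lemma 4.3 to each summand separately. Section 6.2 writes the error of a random product as a sum in a moving frame.

### 6.1 Unequal ranges

**Theorem 6.1** (Unequal ranges, formal version of Theorem 1.3)**.** *Under Definition 2.1, suppose that $\mathbb E_\mu[F_j]=0$ and $a_jI\preceq F_j(s)\preceq b_jI$, where $a_j<0<b_j$. Set $\mathcal R:=\sum_j(b_j-a_j)^2$. Then, for all $t\ge0$,*

$$\Pr[\lambda_{\max}(S)\ge t]\le d\exp\Big(-\frac{2t^2}{(\alpha(\lambda)+1/\alpha(\lambda))\mathcal R}\Big).$$

*Proof.* By continuity, assume that $\lambda>0$. Fix $j$ and $\theta>0$. Put $F:=(F_j-a_jI)/(b_j-a_j)$, $m:=-a_j/(b_j-a_j)$, and $\theta':=2\theta(b_j-a_j)$. Take the tilt with $p=2$ whose function $h$ is the Perron vector for $\varrho:=\varrho_{\lambda^2}(\theta')$. By Eq. (4), $w(u)=\varrho e^{-\theta'u}$ for $u\in\{0,1\}$. Since $w$ is log-convex, $w(u)\le\varrho e^{-\theta'u}$ on $[0,1]$. Hence

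$$\|Pe^{\theta F_j}\|^2\le e^{-\theta'm}\varrho\le\exp(\alpha(\lambda^2)\theta^2(b_j-a_j)^2/2),$$

where the first step follows from Lemma 4.3, and the second step follows from Lemma 2.6. Lemma 3.1 now gives $\mathbb E[\mathrm{tr}[e^{\theta S}]]\le d\exp(\alpha(\lambda^2)\theta^2\mathcal R/4)$. Apply Markov's inequality, optimize over $\theta$, and use $2\alpha(\lambda^2)=\alpha(\lambda)+1/\alpha(\lambda)$. □

### 6.2 Products of unitaries

**Corollary 6.2** (Products of unitaries, formal version of Corollary 1.4)**.** *For the chain of Definition 2.1, let $V_j$ be measurable maps into the $d\times d$ unitary matrices. Put $\bar V_j:=\mathbb E_\mu[V_j]$, and suppose that $\|V_j(s)-\bar V_j\|\le\mathcal M$, where $\mathcal M>0$. Then, for all $t\ge0$,*

$$\Pr[\|V_1(s_1)\cdots V_n(s_n)-\bar V_1\cdots\bar V_n\|\ge t]\le2d\exp\Big(-\frac{t^2/2}{\alpha(\lambda)n\mathcal M^2+\mathcal Mt/3}\Big).$$

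*Proof.* The function $D_j:=(V_j-\bar V_j)\bar V_{j+1}\cdots\bar V_n$ is centered and has norm at most $\mathcal M$. The difference of the two products telescopes to $\sum_jV_1(s_1)\cdots V_{j-1}(s_{j-1})D_j(s_j)$. Its Hermitian dilation is the moving-frame sum with

$$F_j:=\begin{pmatrix}0&D_j\\D_j^*&0\end{pmatrix},\qquad U_j:=\begin{pmatrix}V_j&0\\0&I\end{pmatrix}.$$

Apply Theorem 5.1 to $F_j/\mathcal M$. □
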